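# Threshold estimation for a Threshold Chan–Karolyi–Longstaff–Sanders process from adaptively timed observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a threshold Chan–Karolyi–Longstaff–Sanders process observed $N$ times, each waiting time being chosen from the values already seen. A threshold at which the volatility jumps can then be located on a fixed horizon with an error exponentially small in $N$, all coefficients being unknown. The known rate on an equidistant grid is $1/N$. The best exponent is of order $\delta^2$ when the log-volatility jumps by $\delta\le1$, and it never exceeds a universal constant $\kappa\approx0.245$. For a threshold at which only the drift jumps, we obtain the rate $\sqrt N$ in high frequency and long time, which no deterministic grid attains. We also determine the exact local minimax variance over all designs and estimators. The optimal rule is to wait about $2.42$ times the squared distance to the threshold, divided by the squared volatility.

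## 1. Introduction

A threshold Chan–Karolyi–Longstaff–Sanders (T-CKLS) process solves
$$
dX_t=\big(a(X_t)-b(X_t)X_t\big)\,dt+\sigma(X_t)|X_t|^{\gamma(X_t)}\,dB_t, \tag{1.1}
$$
where $a,b,\sigma,\gamma$ are step functions. Their jump points are the *thresholds*.

Mazzonetto and Nieto [12] estimate $a,b,\sigma$, with known thresholds, from $N$ observations on a grid that may be irregular but is fixed in advance. Their key estimate bounds the contribution of the steps during which the path crosses a threshold. Steps of this kind are the ones that reveal the exact position of a threshold, and a fixed fine grid produces few of them. This suggests the following question.

*How well can the thresholds be located by an observer who decides, after each observation, how long to wait for the next one?*

The observer sees nothing between observations, cannot go back in time, and has no influence on the path.

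Earlier results on threshold estimation concern continuous records or equidistant grids. For an ergodic diffusion recorded on $[0,T]$, a jump of the drift is located with error $1/T$ [9, 14]. For a jump of the volatility, Brutsche and Rohde [3] obtain the error $1/N$ for oscillating Brownian motion on a fixed horizon. Brutsche, Hahn and Rohde [2] prove that the minimax error is $N^{-(1+\nu)/2}$ when the lag is $N^{-\nu}$, $0\le\nu<1$. Adaptive observation times were considered by Javeed and Hooker [8], who maximize the Fisher information numerically by dynamic programming. We know of no rate or efficiency bound for thresholds under such designs.

We obtain the following answers.

Suppose that the log-volatility jumps by $\delta>0$ at a threshold. Theorem 3.1 gives a design with error $e^{-c(\delta)N}$, where $c(\delta)\asymp\delta^2$ for $\delta\le1$. It needs neither ergodicity nor knowledge of the coefficients, and it treats several thresholds at once. Theorem 3.2 shows that no design has an exponent larger than $\min(C\delta^2,\kappa)$.

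Suppose next that only the drift jumps, by $[\beta]$, at a level $r$ where the volatility is $s(r)$. For horizons $N^{1/2+\epsilon}\le T_N=o(N/\log N)$, Theorems 4.1 and 4.2 show that the best asymptotic variance is exactly
$$
\frac{s(r)^4}{J_\star\,[\beta]^2\,N},\qquad J_\star\approx0.401 .
$$
The constant comes from a trade-off. A long wait is informative, because the path is likely to meet the threshold, but it increases the expected log-distance to the threshold. The best design keeps this log-distance a martingale.

Several ingredients are borrowed. Exponential rates for change points are classical when one can choose *where* to measure [4, 7]. Our bisection with backtracking follows the idea of Feige, Raghavan, Peleg and Upfal [5]. Time steps proportional to the squared distance to a discontinuity are used in numerical analysis [13]. The statistic of Section 4 is the score for the skewness of a Brownian motion, studied in [10].

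**Outline.** Section 2 introduces the model, the designs and the constants. Sections 3 and 4 treat volatility and drift thresholds respectively. Appendix A collects properties of the process, and Appendix B contains the proofs.

## 2. The framework: model and designs

Throughout, $Z$ is a standard Gaussian variable, $\bar\Phi(u)=\mathbb P(Z>u)$, and $\phi_t$ is the centered Gaussian density of variance $t$. The abbreviation w.h.p. means "with probability tending to one as $N\to\infty$".

### 2.1 The model

Let $0=r_0<r_1<\dots<r_d<r_{d+1}=\infty$ and $I_j=[r_j,r_{j+1})$. We write (1.1) as $dX=\beta(X)\,dt+s(X)\,dB$, with $X_0=x_0>0$ and
$$
\beta(x)=a_j-b_jx,\qquad s(x)=\sigma_j|x|^{\gamma_j}\qquad\text{for }x\in I_j .
$$
We assume $\sigma_j>0$, $\gamma_j\in[0,1]$ and $\gamma_0\in\{0\}\cup[1/2,1]$. If $\gamma_0=0$ we take $I_0=(-\infty,r_1)$, and otherwise we assume $a_0>0$. The equation has a unique strong solution. Its state space is $\mathbb R$ or $(0,\infty)$, except when $\gamma_0=1/2$ and $2a_0<\sigma_0^2$, in which case $0$ is reflecting (see [12]).

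We call $r_j$ a *volatility threshold* if
$$
\delta_j:=\big|\log\big(s(r_j+)/s(r_j-)\big)\big|>0 .
$$
We call it a *drift threshold* if $(\sigma_{j-1},\gamma_{j-1})=(\sigma_j,\gamma_j)$ and $[\beta]:=\beta(r_j+)-\beta(r_j-)\ne0$. Other kinds of thresholds may be present, but we do not estimate them.

### 2.2 Designs

A design in $\mathcal D(N,T)$ is a sequence $0=\tau_0\le\tau_1\le\dots\le\tau_N$ in which $\tau_{i+1}$ is a measurable function, with values in $[\tau_i,T]$, of $X_{\tau_0},\dots,X_{\tau_i}$ and of an independent random seed. An estimator is a function of the observations and the seed. Steps of lag zero are ignored.

Several sampling procedures run simultaneously again form a design. Every procedure below is cut off, with an arbitrary output, if it exhausts the budget $N$ or the horizon $T$.

### 2.3 Two universal functions

For $u>0$, set
$$
g(u)=\mathbb E\log|1+Z/u|,\qquad
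J(u)=\int_{\mathbb R}\frac{\phi_1(u+|y|)^2}{\phi_1(y-u)}\,dy=\bar\Phi(u)+e^{4u^2}\bar\Phi(3u).
$$
Consider a Brownian step of lag $t$ started at distance $u\sqrt t$ from a point. Then $g(u)$ is the mean change of the log-distance to that point. The quantity $J(u)\in(0,1)$ will measure the information that the step carries on a drift threshold there.

**Lemma 2.1.**

(a) *The function $g$ decreases from $+\infty$ to a minimum $-\kappa<0$ and then increases to $0$. In particular, it has a unique zero $u_\star$.*

(b) *The function $J$ decreases to $0$. With $J_\star:=J(u_\star)$, there is $\Lambda>0$ such that*
$$
J(u)\le J_\star+\Lambda g(u)\qquad\text{for all }u>0. \tag{2.1}
$$

(c) *For every $\epsilon>0$ there is $p>0$ such that $\sup_u\mathbb E|1+Z/u|^{-p}\le e^{(\kappa+\epsilon)p}$.*

Numerically, $\kappa\approx0.245$, $u_\star^{-2}\approx2.42$ and $J_\star\approx0.401$. The proofs do not use these values.

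## 3. Estimation of volatility thresholds

The horizon $T$ is fixed. Only an upper bound $d$ on the number of thresholds is known.

### 3.1 Design and estimator

A *burst* of size $K$ and length $\omega$ records $K$ consecutive increments of lag $\omega/K$. It returns $\hat V$, the sum of their squares divided by $\omega$. The universal constants $c_1,C_1,c_2$ below are chosen in Appendix B.2.

**Scan.** Let $n=\lfloor N^{1/4}\rfloor$ and $\ell_0=N^{-1/13}$, and let $\xi$ be uniform on $[0,1/2]$. At each time $t_k=(k+\xi)T/n$, $0\le k<n$, make a burst of size $\lfloor\sqrt N\rfloor$ and length $N^{-2}$, with result $\hat V_k$. At the end of this burst, launch a search with root $(X_{t_k},\ell_0)$ if both of the following hold:

- $|\hat V_k-\hat V_{k-1}|>1/\log N$;
- $X_{t_k}$ is farther than $2\ell_0$ from the centers of all earlier roots.

The scan continues while the search runs. For this search, $\hat s_-^2$ and $\hat s_+^2$ denote the results of the bursts at the lower and the higher of the points $X_{t_{k-1}},X_{t_k}$. Put $\hat s=\hat s_-\vee\hat s_+$ and $\hat\delta=|\log(\hat s_+/\hat s_-)|$.

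**Probe at $z$ on scale $\ell$.** As long as the last observed value $x$ satisfies $|x-z|>\ell/8$, wait
$$
c_1e^{-4\hat\delta}(x-z)^2/\hat s^2 \tag{3.1}
$$
and observe again. Then make a burst of size $\lceil C_1(\hat\delta\wedge1)^{-2}\rceil$ and length $c_1\ell^2/\hat s^2$. Answer "$-$" if $\hat V$ and $\hat s_-^2$ lie on the same side of $\hat s_-\hat s_+$, and "$+$" otherwise.

**Search.** Keep a stack of pairs, initially containing only the root. In one round, with $(m,\ell)$ on top, probe the seven points $z_k=m+k\ell/2$, $|k|\le3$, on scale $\ell$.

- If $z_k$ answers "$-$" and $z_{k+1}$ answers "$+$" for some $k$, add $\big((z_k+z_{k+1})/2,\ \ell/2\big)$ to the stack, using the first such $k$.
- Otherwise remove the top pair, unless it is the root.

After $R=\lfloor c_2(\hat\delta\wedge1)^2e^{-6\hat\delta}N/d\rfloor$ rounds, output the center $m$ of the top pair.

### 3.2 Asymptotic properties: fixed horizon

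**Theorem 3.1.** *There is a universal $c_0>0$ such that, for every T-CKLS process with at most $d$ thresholds, the following holds w.h.p. The outputs consist of exactly one point $\hat r_j$ for each volatility threshold $r_j\in(\min_{[0,T]}X,\max_{[0,T]}X)$, and*
$$
|\hat r_j-r_j|\le\exp\big(-c_0(\delta_j\wedge1)^2e^{-6\delta_j}N/d\big).
$$

For the converse, let $d=1$ and let all parameters be known except $r=r_1$. Write $\mathbb P_r$ for the law of $X$ and $\delta(r)=|\log(\sigma_1r^{\gamma_1}/\sigma_0r^{\gamma_0})|$.

**Theorem 3.2.** *There is a universal $C_0$ with the following property. Assume that $0$ is not a reflecting boundary. For any sequence of designs in $\mathcal D(N,T)$ and estimators $\hat r_N$, and for Lebesgue-almost every $r>0$,*
$$
\mathbb P_r\big(|\hat r_N-r|\le e^{-AN}\big)\longrightarrow0\qquad\text{whenever }A>\min\big(C_0\delta(r)^2,\kappa\big).
$$

**Remark 3.3.** For $\delta\le1$, a precision $\epsilon\to0$ therefore costs of the order of $\delta^{-2}\log(1/\epsilon)$ observations, and no fewer. The volatility jumps fitted to Treasury rates in [12] all lie in this range. We do not determine the order of the best exponent as $\delta\to\infty$.

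## 4. Estimation of a drift threshold

The construction uses the following hypothesis.

**H.** The process is ergodic and $r$ is a drift threshold. The common value $(\sigma,\gamma)$ on both sides of $r$ is known. So is a compact interval $W\subset(0,\infty)$ which contains $r$ in its interior and no other threshold.

All drift parameters are unknown. Let $F$ be a smooth increasing diffeomorphism of $\mathbb R$ with $F'(x)=1/(\sigma x^\gamma)$ near $W$, and put $Y=F(X)$ and $\rho=F(r)$. On a neighborhood of $F(W)$,
$$
dY=v(Y)\,dt+dB,\qquad v\circ F=\beta/s-s'/2 .
$$
There $v$ is Lipschitz on each side of $\rho$. We write $v_\pm=v(\rho\pm)$ and $\lambda=v_+-v_-=[\beta]/s(r)$.

### 4.1 Design and estimator

Fix $\alpha\in(0,1/100]$ and set
$$
L=\log N,\qquad\varepsilon_0=N^{-1/2+\alpha},\qquad\varepsilon_1=N^{-1/2+3\alpha},\qquad\varepsilon_2=N^{-1/2+4\alpha}.
$$
Let $u_N$ be the least $u\ge u_\star$ with $\mathbb E|1+Z/u|^{1/\sqrt L}\le1$. Since $g<0$ on $(u_\star,\infty)$, it exists for large $N$ and $u_N\to u_\star$. Below, $y$ is the last observed value of $Y$.

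An *approach to $(z,\ell)$* repeats the following step as long as $|y-z|>\ell$: wait $D(y)^2/L^2$ and observe, where $D(y)=|y-z|\wedge L^{-1}$.

A *reading at $(z,\ell,S)$* repeats the following $\lceil SL^2/\ell^2\rceil$ times: approach $(z,\ell)$, then record one increment of lag $\ell^2/L^2$. It returns $\hat v(z)$, the sum of the recorded increments divided by the sum of their lags.

**Stage 1.** With $\ell=N^{-6\alpha}$ and $S=N^{13\alpha}$, take readings on a grid $(z_k)$ of mesh $\ell$ in $F(W)$. Among the $k$ for which $z_{k\pm8}$ exist, choose one that maximizes $|\hat v(z_{k+3})-\hat v(z_{k-3})|$. Put $\hat v_\pm=\hat v(z_{k\pm8})$, $\hat\lambda=\hat v_+-\hat v_-$ and $(m,w)=(z_k,5\ell)$.

**Stage 2.** While $w>\varepsilon_0$, take a reading at $(m,w/6,L^2)$. Replace $(m,w)$ by $(m+w/3,2w/3)$ if the result is closer to $\hat v_-$ than to $\hat v_+$, and by $(m-w/3,2w/3)$ otherwise.

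**Stage 3.** Keep $m$ fixed and repeat the following cycle. Approach $(m,\varepsilon_1)$. Then, as long as $|y-m|\le\varepsilon_2$, make *scoring steps* of lag
$$
t=\big(|y-m|\vee\varepsilon_1\big)^2/u_N^2 . \tag{4.1}
$$
Define
$$
\psi_{x,t}(x')=\operatorname{sgn}(x')e^{-2(xx')^+/t},\qquad
k_{x,t}(z)=\int\psi_{x,t}(x')\operatorname{sgn}(x'-z)\,\phi_t(|x-z|+|x'-z|)\,dx' .
$$
If the $i$-th scoring step has lag $t$ and goes from $m+x$ to $m+x'$, put
$$
\psi_i=\psi_{x,t}(x'),\qquad J_i=J(|x|/\sqrt t),\qquad\chi_i^\pm=\int_{\pm z>0}k_{x,t}(z)\,dz .
$$
Stop as soon as $\sum_iJ_i\ge nJ(u_N)$, where now $n=\lfloor N-N/L\rfloor$. Since $J_i\ge J(u_N)$, there are at most $n$ scoring steps. The estimator is $\hat r_N=F^{-1}(\hat\rho)$, where
$$
\hat\rho=m-\frac{\sum_i(\psi_i-\hat v_-\chi_i^--\hat v_+\chi_i^+)}{\hat\lambda\sum_iJ_i}. \tag{4.2}
$$

### 4.2 Asymptotic properties: high frequency and long time

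Let $\Sigma(r)=s(r)^4/(J_\star[\beta]^2)$. When the threshold varies, all other parameters are held fixed.

**Theorem 4.1.** *Assume* **H** *and $T_N\ge N^{1/2+5\alpha}$. Then*
$$
\sqrt N(\hat r_N-r)\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,\Sigma(r)).
$$
*The same limit holds for $\sqrt N(\hat r_N-r^{(N)})$ when the true threshold is $r^{(N)}\to r$.*

**Theorem 4.2.** *Let $r$ be a drift threshold and $T_N=o(N/\log N)$. Then, even if all other parameters are known,*
$$
\liminf_{K\to\infty}\ \liminf_{N\to\infty}\ \inf_{\mathcal D(N,T_N),\ \hat r}\ \sup_{|r'-r|\le K/\sqrt N}\mathbb E_{r'}\big[N(\hat r-r')^2\wedge4K^2\big]\ \ge\ \Sigma(r). \tag{4.3}
$$
*If $x_0\ne r$ and the infimum is restricted to deterministic grids, the left-hand side is infinite.*

When both theorems apply, (4.3) is an equality.

**Remark 4.3.** On a horizon $T$, Theorem 4.1 gives the error $T^{-1+\epsilon}$ from $T^{2-2\epsilon}$ observations. This is arbitrarily close to the error $1/T$ of a continuous record [9].

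### 4.3 Key elements of the proofs

Theorem 4.1 rests on an expansion of the mean of a scoring step.

**Proposition 4.4.** *Let $h=\rho-m$ and consider a scoring step of lag $t$ from $m+x$. Uniformly as $t\to0$ with $|x|+|h|=O(\sqrt t)$, we have $\chi_i^\pm=O(\sqrt t)$ and, conditionally on the past,*
$$
\mathbb E\psi_i=v_-\chi_i^-+v_+\chi_i^+-\lambda hJ_i+O(t+h^2/\sqrt t),\qquad\operatorname{Var}\psi_i=J_i+O(\sqrt t).
$$

For Theorem 4.2, let $v^-,v^+$ be Lipschitz functions on $\mathbb R$ that are constant near $\pm\infty$. Put $v_\rho=v^-\mathbf 1_{(-\infty,\rho)}+v^+\mathbf 1_{[\rho,\infty)}$ and $\lambda(\rho)=v^+(\rho)-v^-(\rho)$. Let $p_t^\rho$ be the transition density of $dY=v_\rho(Y)\,dt+dB$, and let $\mathcal I_t^\rho(x)$ be the Fisher information on $\rho$ in $p_t^\rho(x,\cdot)$.

**Proposition 4.5.** *Fix $\zeta>0$ and let $G(y)=\log(|y-\rho|\wedge\zeta)$. As $t\to0$, uniformly in $\rho$ and $x\ne\rho$, with $u=|x-\rho|/\sqrt t$,*
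$$
\mathcal I_t^\rho(x)\le\lambda(\rho)^2J(u)+o(1),\qquad
\int p_t^\rho(x,y)G(y)\,dy-G(x)\ge g(u)-o(1).
$$

By (2.1), any information in excess of $\lambda^2J_\star$ forces an expected increase of $G$. These increases telescope, and $G$ is bounded above.

## Appendix A. Properties of the process

### A.1 Classical facts

**Localization.** Suppose that, on an open interval, two diffusions have bounded drifts and the same diffusion coefficient, bounded above and away from zero. For starting points in a compact subinterval, their laws on $[0,t]$ are at total variation distance $O(\sqrt t)$. If the drifts also agree on the interval, the distance is $O(e^{-c/t})$. This follows from Girsanov's theorem up to the exit time and the exponential martingale inequality.

**Bursts.** If $M$ is a continuous martingale with $d\langle M\rangle_t/dt\le V$, Itô's isometry shows that a burst of $M$ started at time $0$ satisfies
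$$
\mathbb E\big(\hat V-\langle M\rangle_\omega/\omega\big)^2\le2V^2/K. \tag{A.1}
$$

**Green function** [1, Chapter II]. Consider a recurrent diffusion with scale function $\mathsf S$, speed measure $\mathsf m$ and hitting times $\mathsf T_z$. For $f\ge0$,
$$
\mathbb E_y\int_0^{\mathsf T_z}f(Y_t)\,dt\le\int\big(|\mathsf S(y)-\mathsf S(z)|\wedge|\mathsf S(w)-\mathsf S(z)|\big)f(w)\,\mathsf m(dw). \tag{A.2}
$$
Under **H**, the measure $\mathsf m$ is finite. In the interior of the state space it has a locally bounded density, and $\mathsf S$ is locally Lipschitz.

**Convolutions.** Taking Laplace transforms in $t$ gives, for $y\neq0$,
$$
\int_0^t\phi_{t'}(x)|\phi'_{t-t'}(y)|\,dt'=\phi_t(|x|+|y|),\qquad
\int_0^t\phi_{t'}(x)\phi_{t-t'}(y)\,dt'=\bar\Phi\Big(\frac{|x|+|y|}{\sqrt t}\Big). \tag{A.3}
$$
The last quantity is at most $C\sqrt t\,\phi_t(|x|+|y|)$.

### A.2 The transition density near a drift threshold

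**Lemma A.1.** *In the setting of Proposition 4.5, let $t\le1$ and $\tilde\phi_t=\phi_{3t/2}$. The map $\rho\mapsto p_t^\rho(x,y)$ is Lipschitz and, uniformly in all variables,*
$$
\big|\partial_x^i\big(p_t^\rho(x,y)-\phi_t(y-x)\big)\big|\le Ct^{(1-i)/2}\tilde\phi_t(y-x),\qquad i=0,1, \tag{A.4}
$$
$$
p_t^\rho(x,y)\ge\phi_t(y-x)\,e^{-C(|y-x|+\sqrt t)}, \tag{A.5}
$$
$$
\partial_\rho p_t^\rho(x,y)=-\lambda(\rho)\operatorname{sgn}(y-\rho)\,\phi_t(|x-\rho|+|y-\rho|)+O\big(\sqrt t\,\tilde\phi_t(y-x)\big)\quad\text{a.e.} \tag{A.6}
$$

*Proof.* Use the perturbation series $p^\rho=\sum_{k\ge0}p^{(k)}$, where $p_t^{(0)}(x,y)=\phi_t(y-x)$ and
$$
p_t^{(k+1)}(x,y)=\int_0^t\!\!\int p_{t'}^{(k)}(x,z)\,v_\rho(z)\,\partial_z\phi_{t-t'}(y-z)\,dz\,dt' .
$$
Since $|\partial^i\phi_t|\le Ct^{-i/2}\tilde\phi_t$, induction gives
$$
|\partial_x^ip_t^{(k)}|\le C^{k+1}t^{(k-i)/2}\tilde\phi_t\big/\Gamma\big(1+(k-i)/2\big).
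$$
Summing over $k\ge1$ yields (A.4).

By the Girsanov and Itô–Tanaka formulas,
$$
p_t^\rho(x,y)=\phi_t(y-x)\,e^{\int_x^yv_\rho}\ \mathbb E\exp\Big(-\tfrac12\int_0^tv_\rho(Y_{t'})^2dt'-\tfrac12\int\mathsf L_t^z\,dv_\rho(z)\Big),
$$
where $Y$ is a Brownian bridge from $x$ to $y$ with local times $\mathsf L^z$. By (A.3), $\mathbb E\mathsf L_t^z\le C\sqrt t$. As $v_\rho$ has bounded variation, Jensen's inequality gives (A.5).

Finally, Duhamel's formula reads
$$
p_t^{\rho'}(x,y)-p_t^\rho(x,y)=-\int_\rho^{\rho'}\lambda(z)\int_0^tp_{t'}^{\rho'}(x,z)\,\partial_zp_{t-t'}^\rho(z,y)\,dt'\,dz .
$$
Split the inner integrand as $\phi\,\partial\phi+(p^{\rho'}-\phi)\,\partial\phi+p^{\rho'}(\partial p^\rho-\partial\phi)$. By (A.3), the first term integrates to $\operatorname{sgn}(y-z)\phi_t(|x-z|+|y-z|)$. By (A.3), (A.4) and $|\phi_t'|\le C|\tilde\phi_t'|$, the other two contribute $O(\sqrt t\,\tilde\phi_t(y-x))$. This proves the Lipschitz property and (A.6). ∎

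## Appendix B. Proofs

### B.1 Proof of Lemma 2.1

(a) The derivative of $\mathbb E\log|u+Z|$ is the principal value $H(u)=\mathrm{p.v.}\int\phi_1(x-u)\,dx/x$. It solves $H'=1-uH$ with $H(0)=0$. Hence
$$
g'(u)=-\frac{e^{-u^2/2}}{u}\Psi(u),\qquad\Psi(u)=e^{u^2/2}-u\int_0^ue^{w^2/2}dw .
$$
Since $\Psi'(u)=-\int_0^ue^{w^2/2}dw$, the function $\Psi$ decreases from $1$ to $-\infty$ and has a single zero $u_1$. As $g(0+)=\infty$ and $g(\infty)=0$, assertion (a) follows, with $u_\star<u_1$.

(b) Let $\mathcal M=\bar\Phi/\phi_1$ be the Mills ratio. We use the identity $\mathcal M'(w)=w\mathcal M(w)-1$ and the classical bounds
$$
\mathcal M(w)<\frac{w^2+2}{w^3+3w}<\frac1w .
$$
They give $J(\infty)=0$ and $J'(u)=-4\phi_1(u)\big(1-2u\mathcal M(3u)\big)<0$. On $(0,u_1)$,
$$
\frac{J'(u)}{g'(u)}=\frac4{\sqrt{2\pi}}\cdot\frac{u-2u^2\mathcal M(3u)}{\Psi(u)} .
$$
Moreover,
$$
(w^2\mathcal M)'=(w^3+2w)\mathcal M-w^2<\frac{w^2+4}{w^2+3}\le\frac43 .
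$$
So the numerator $u-2u^2\mathcal M(3u)$ is positive and has derivative at least $1/9$. Thus $J'/g'$ is positive and increasing on $(0,u_1)$.

Put $\Lambda=J'(u_\star)/g'(u_\star)$. Then $(J-\Lambda g)'$ is positive on $(0,u_\star)$ and negative on $(u_\star,u_1)$. It is also negative on $[u_1,\infty)$, where $g'\ge0$. This proves (2.1).

(c) Let $p\le1/4$. Jensen's inequality and $\mathbb E|u+Z|^{-1/2}\le\mathbb E|Z|^{-1/2}$ give
$$
\mathbb E|1+Z/u|^{-p}\le\big(u^{1/2}\,\mathbb E|Z|^{-1/2}\big)^{2p},
$$
which is at most $1$ for $u$ below some $u_0>0$. For $u\ge u_0$, the moments $\mathbb E|1+Z/u|^{\pm1/2}$ are bounded. Taylor's formula in $p$ then gives $\mathbb E|1+Z/u|^{-p}\le1-pg(u)+Cp^2\le1+\kappa p+Cp^2$. ∎

### B.2 Proof of Theorem 3.1

**Step 1: the scan.** By stopping, we may assume that $X$ is bounded. By the occupation formula, the time spent before $T$ within $N^{-1/2}$ of a threshold is a.s. $O(N^{-1/2})$. Given the path, the probability that some $t_k$ falls in this set of times is therefore $O(nN^{-1/2})\to0$.

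The paths are $1/3$-Hölder. So $X$ moves by $O(N^{-2/3})$ during a burst and by $o(\ell_0)$ between consecutive scan times. The drift contributes $O(N^{-1})$ to $\hat V_k$ in $L^2$, and $s^2$ is Lipschitz on bounded intervals between volatility thresholds. With (A.1) and a union bound, we obtain
$$
\max_k|\hat V_k-s(X_{t_k})^2|\le N^{-1/10}\quad\text{w.h.p.}
$$

Thus, w.h.p., $|\hat V_k-\hat V_{k-1}|>1/\log N$ exactly when a volatility threshold separates $X_{t_{k-1}}$ from $X_{t_k}$. Exactly one search is then launched for each threshold $r$ in the statement, and no other. Its root is centered within $\ell_0$ of $r$, and $\hat s_\pm\to s(r\pm)$. All launches occur before a random time $T'<T$ that does not depend on $N$.

**Step 2: a reference law.** Fix one such threshold, with jump $\delta$, and let $\delta'=\delta\wedge1$. We condition on the past at the launch. We may assume that $|\log(\hat s_\pm/s(r\pm))|\le\delta'/8$ and that both the root and the current position are within $\ell_0$ of $r$.

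Choose $\bar s$ equal to $s$ near $r$, with $|\log(\bar s/s(r\pm))|\le\delta'/8$ on the two respective half-lines. We analyze the search for $dX=\bar s(X)\,dB$ and show in particular that its duration tends to $0$ in probability. All estimates are uniform in the conditioning. By localization, the conclusions then hold for the true process, and the search ends before $T$ w.h.p.

In the remaining steps, $C$ is universal and $C'$ may depend on $s(r\pm)$.

**Step 3: reaching a target.** For a step (3.1) from $x$ to $x'$, put $w=(x'-x)/(x-z)$. Since $\hat se^{-\hat\delta}/2\le\bar s\le2\hat s$,
$$
\mathbb Ew=0,\qquad\mathbb Ew^2\ge c_1e^{-6\hat\delta}/4,\qquad\mathbb E|w|^3\le Cc_1^{3/2}e^{-6\hat\delta}.
$$
For all real $w$ we have $|1+w|^{1/2}\le1+w/2-w^2/8+C|w|^3$. Hence, for $c_1$ small enough,
$$
\mathbb E|x'-z|^{1/2}\le(1-q)|x-z|^{1/2},\qquad q=c_1e^{-6\hat\delta}/64 .
$$
Let a probe start at distance $\Delta$ from $z$. By iteration and subadditivity of the fourth root, the number $\nu$ of steps (3.1) and their total duration $\Theta$ satisfy
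$$
\mathbb P(\nu>i)\le(8\Delta/\ell)^{1/2}(1-q)^i,\qquad\mathbb E\Theta^{1/4}\le C'\Delta^{1/2}. \tag{B.1}
$$

Successive scales differ by a factor of at most $2$. Also, $\Delta$ is at most $8\ell$ plus the displacement during the preceding burst. So $\mathbb E(\Delta/\ell)^{1/2}\le C$, conditionally on the past before that burst. A burst and the steps (3.1) that follow it therefore use a number of observations with conditional mean at most $C(e^{6\hat\delta}+(\hat\delta\wedge1)^{-2})$ and conditional variance at most $C'$.

By Chebyshev's inequality for martingales, if $c_2$ is small enough, the $R$ rounds use at most $N/(2d)$ observations w.h.p. The scan uses $O(N^{3/4})$ observations, so the budget is respected.

**Step 4: errors of a probe.** Call a probe *wrong* if it answers "$-$" while $z>r+\ell/4$, or "$+$" while $z<r-\ell/4$. Suppose that $|z-r|>\ell/4$.

By Doob's inequality, the path moves by more than $\ell/8$ during the burst with probability at most $256c_1$. Otherwise it stays on one side of $r$. It then coincides with a martingale whose squared volatility remains in $s(r\pm)^2[e^{-\delta'/4},e^{\delta'/4}]$. This range lies on the correct side of $\hat s_-\hat s_+$, at logarithmic distance at least $\delta'/2$.

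By (A.1), the probe is wrong with conditional probability at most $256c_1+C/C_1$. We choose $c_1$ and $C_1$, before $c_2$, so that this is at most $1/70$. A round then has no wrong probe with conditional probability at least $0.9$.

**Step 5: progress.** Call $(m,\ell)$ *good* if $|m-r|\le\ell$, and *bad* otherwise. Let $\Pi_i$ be the number of good pairs minus the number of bad pairs in the stack after $i$ rounds. The root is good.

Consider a round without a wrong probe. Any pair that it adds is good, because $z_k-\ell/4\le r\le z_{k+1}+\ell/4$. If the top pair is good, then $z_{-3}$ answers "$-$" and $z_3$ answers "$+$", so a pair is added. Such a round therefore adds a good pair or removes a bad one, and $\Pi$ increases by $1$. Any other round decreases $\Pi$ by at most $1$. Hence
$$
\mathbb E\,2^{-\Pi_i/2}\le\big(0.9\cdot2^{-1/2}+0.1\cdot2^{1/2}\big)^i\le0.8^i . \tag{B.2}
$$

The scale after $i$ rounds is at most $\ell_02^{1-\Pi_i}$. By (B.1) and (B.2), the fourth root of the total duration has expectation at most $C'\ell_0^{1/2}\to0$, as required in Step 2.

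Finally, (B.2) gives $\mathbb P(\Pi_R\le R/2)\le(0.8\cdot2^{1/4})^R\to0$. So w.h.p. the final stack contains a good pair with scale $\ell\le2\ell_02^{-R/2}$. Each added center is within $5/4$ times the current scale of the previous center. The top center is thus within $5\ell/2$ of the center of that good pair, and the error is at most $7\ell_02^{-R/2}$. Since $\hat\delta\to\delta$, the theorem holds with $c_0=c_2/4$. ∎

### B.3 Proof of Theorem 3.2

**Reduction.** Let $\mathcal K$ be a compact subinterval of the state space with $x_0$ in its interior. Let $r$ range over a compact interval $I\subset(0,\infty)$ interior to $\mathcal K$. Let $s_r$ equal the diffusion coefficient on $\mathcal K$, extended by constants, and put
$$
F_r(x)=\int_r^x\frac{dy}{s_r(y)},\qquad\theta_r=\frac{s_r(r-)-s_r(r+)}{s_r(r-)+s_r(r+)} .
$$
Note that $|\theta_r|=\tanh(\delta(r)/2)$.

Let $\mathbb Q_r$ be the law of $dX=s_r(X)\,dB+\frac12(s_rs_r')(X)\,dt$, where $s_r'$ is the a.e. derivative. By the Itô–Tanaka formula, $F_r(X)$ is under $\mathbb Q_r$ a skew Brownian motion of parameter $\theta_r$ (compare [11]). Its modulus is a reflected Brownian motion, and its transition density is $\phi_t(y-x)+\theta_r\operatorname{sgn}(y)\phi_t(|x|+|y|)$ [1, 10]. So $X$ has transition density
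$$
q_t^r(x,y)=\frac{\phi_1(z_r)}{s_r(y)\sqrt t}\Big[1+\theta_r\operatorname{sgn}(y-r)e^{-2(F_r(x)F_r(y))^+/t}\Big],\qquad z_r=\frac{F_r(y)-F_r(x)}{\sqrt t}. \tag{B.3}
$$
Under this law, $z_r$ has density at most $2\phi_1$. Given the seed, the likelihood $f_r$ is the product of the factors (B.3) over the steps.

By Girsanov's theorem, $\mathbb P_r\ll\mathbb Q_r$ up to the minimum of $T$ and the exit time of $\mathcal K$. The $\mathbb P_r$-probability of an exit before $T$ vanishes as $\mathcal K$ increases to the state space. Let $E_r=\{|\hat r_N-r|\le e^{-AN}\}$ and $\bar\delta=\sup_I\delta$. Using countably many $\mathcal K$, $I$ and $A$, it suffices to prove that $\mathbb Q_r(E_r)\to0$ for a.e. $r\in I$ in the two cases below, with $C_0\ge100\kappa$.

**The case $\bar\delta\le1/10$ and $A>C_0\bar\delta^2$.** Fix $r'\in I$ and let $r\in I$. The ratios $s_r/s_{r'}$ and $z_r/z_{r'}$, and the ratio of the brackets in (B.3), all lie in $[e^{-\bar\delta},e^{\bar\delta}]$. Hence $|\log(q_t^r/q_t^{r'})|\le2\bar\delta(1+z_{r'}^2)$, and
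$$
\int\frac{(q_t^r-q_t^{r'})^2}{q_t^{r'}}\,dy\le8\bar\delta^2\,\mathbb E\big[(1+Z^2)^2e^{0.4(1+Z^2)}\big]\le C_0\bar\delta^2
$$
for all $t$ and $x$. Successive conditioning gives $\mathbb E^{\mathbb Q_{r'}}(f_r/f_{r'})^2\le e^{C_0\bar\delta^2N}$. Also, $\int_I\mathbb Q_{r'}(E_r)\,dr\le2e^{-AN}$. By the Cauchy–Schwarz inequality,
$$
\int_I\mathbb Q_r(E_r)\,dr\le\big(2|I|\,e^{(C_0\bar\delta^2-A)N}\big)^{1/2}.
$$
This is summable in $N$, which gives the claim.

**The case $A=\kappa+4\epsilon$ with $\epsilon>0$.** Take $p$ from Lemma 2.1(c). For $r\ne x_0$, the sequence $|F_r(X_{\tau_i})|^{-p}e^{-(\kappa+\epsilon)pi}$ is a $\mathbb Q_r$-supermartingale. By the maximal inequality and Markov's inequality, the event
$$
\Omega_r=\Big\{\min_{i\le N}|F_r(X_{\tau_i})|\ge e^{-(\kappa+2\epsilon)N},\quad\sum_{\text{steps}}z_r^2\le N^2\Big\}
$$
has $\mathbb Q_r$-probability tending to one.

Let $|r'-r|\le h:=e^{-(\kappa+3\epsilon)N}$. On $\Omega_r$, for large $N$, no observation lies between $r$ and $r'$, and
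$$
F_{r'}(X_{\tau_i})=F_r(X_{\tau_i})\big(1+O(e^{-\epsilon N})\big).
$$
Now replace $r$ by $r'$ in (B.3).

- The value $s_r(y)$ is unchanged.
- The variable $z_r$ is unchanged if $x$ and $y$ are on the same side of $r$. Otherwise it is multiplied by $1+O(e^{-\epsilon N})$.
- The bracket is bounded away from $0$ and changes by $O(e^{-\epsilon N})$. Indeed, $r\mapsto\theta_r$ is Lipschitz and $we^{-w}$ is bounded on $[0,\infty)$.

Therefore $\log(f_{r'}/f_r)=O(N^2e^{-\epsilon N})$ on $\Omega_r$. Averaging over $r'$ gives, for large $N$,
$$
f_r\mathbf 1_{\Omega_r}\le h^{-1}\int_{I'}f_{r'}\,dr',
$$
where $I'$ is a small fixed neighborhood of $I$. Multiply by $\mathbf 1_{E_r}$ and integrate, first over $r$ and then over the observations and the seed:
$$
\int_I\mathbb Q_r(E_r\cap\Omega_r)\,dr\le2e^{-AN}h^{-1}|I'|=2|I'|e^{-\epsilon N}.
$$
This is again summable. ∎

### B.4 Proof of Proposition 4.4

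Translate so that $m=0$, and write $\psi=\psi_{x,t}$ and $k=k_{x,t}$. By localization, we may assume that $dY=v(Y)\,dt+dB$ on $\mathbb R$, with $v$ bounded and Lipschitz on each side of $h$.

We have $\phi_t(y-x)\psi(y)=\operatorname{sgn}(y)\phi_t(|x|+|y|)$. Under Wiener measure, $\psi(Y_t)$ thus has mean $0$ and second moment $J_i=k(0)$. Since $|\psi|\le1$, localization gives the statement on the variance.

The Girsanov density equals $1+\int_0^tv(Y)\,dY$ up to an error $O(t)$ in $L^2$. The martingale representation of $\psi(Y_t)$, Itô's isometry and (A.3) give
$$
\mathbb E\psi(Y_t)=\int_0^t\!\!\int\phi_{t'}(z-x)\,v(z)\,\partial_z(\phi_{t-t'}*\psi)(z)\,dz\,dt'+O(t)=\int v(z)k(z)\,dz+O(t).
$$
From its definition, $k$ is $Ct^{-1/2}$-Lipschitz and $|k(z)|\le2\bar\Phi(|x-z|/\sqrt t)$. Hence
$$
\chi_i^\pm=O(\sqrt t),\qquad\int|z-h||k(z)|\,dz=O(t),\qquad\int_0^hk(z)\,dz=hJ_i+O(h^2/\sqrt t).
$$
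Substituting $v(z)=v_-\mathbf 1_{z<h}+v_+\mathbf 1_{z\ge h}+O(|z-h|)$ completes the proof. ∎

### B.5 Proof of Theorem 4.1

All estimates below are uniform for thresholds near $r$. This yields the second assertion together with the first.

**Step 1: accidents and approaches.** Call a step from $y$ an *accident* in either of the following cases:

- it belongs to an approach, and $D(Y)$ leaves $[D(y)/2,2D(y)]$ during the step;
- it is a recorded or scoring step of lag $t$, and $Y$ moves by more than $L\sqrt t$ during the step.

In both cases, $Y$ travels at least $L/2$ times the square root of the lag within a region where it has unit volatility and bounded drift. The conditional probability of an accident is thus at most $Ce^{-cL^2}$. So w.h.p. there is none among the first $N$ steps.

For the analysis, halt the procedure at its first accident. We show that the halted procedure uses w.h.p. fewer than $N$ steps and less time than $T_N$. It follows that w.h.p. it is neither halted nor cut off.

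Consider an approach to $(z,\ell)$, with $N^{-1}\le\ell\le L^{-1}$, from a point $y$ in a fixed compact subset of the interior of the state space. Before an accident, $Y$ does not hit $z$. Each accident-free step contributes at least $1/(4L^2)$ to
$$
\int_0^{\mathsf T_z}D(Y_t)^{-2}\,\mathbf 1_{\{D(Y_t)\ge\ell/2\}}\,dt .
$$
By (A.2), this integral has mean $O(\log(1/\ell)+L^2)$, and $\mathbb E_y\mathsf T_z\le C|y-z|$. Hence
$$
\mathbb E[\text{number of steps}]\le CL^4,\qquad\mathbb E[\text{duration}]\le C|y-z|. \tag{B.4}
$$

**Step 2: Stages 1 and 2.** Within a reading, every approach but the first starts within $2\ell$ of $z$. By (B.4), a reading uses on average $O(SL^6/\ell^2)$ observations and time $O(1+SL^2/\ell)$. So the two stages use on average
$$
O\big(L^8(N^{31\alpha}+N^{1-2\alpha})\big)=o(N/L)
$$
observations, and time $o(\sqrt N)$.

Without accidents, $\hat v(z)$ is an average of values of $v$ on $[z-2\ell,z+2\ell]$, plus a normalized sum of Brownian increments. The latter exceeds $w$ in modulus with probability at most $2e^{-Sw^2/2}$.

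In Stage 1, all these errors are at most $\ell$ w.h.p. The difference $|\hat v(z_{k+3})-\hat v(z_{k-3})|$ is then $|\lambda|+O(\ell)$ at the grid point nearest to $\rho$, and $O(\ell)$ when $|z_k-\rho|>5\ell$. So the maximizer satisfies $|z_k-\rho|\le5\ell$.

In Stage 2, all the $O(L)$ errors are at most $|\lambda|/4$ w.h.p. A reading is then closer to $\hat v_+$ if $\rho<m-w/3$, and closer to $\hat v_-$ if $\rho>m+w/3$. The inequality $|m-\rho|\le w$ is therefore preserved. Thus, w.h.p.,
$$
|m-\rho|\le\varepsilon_0,\qquad\hat v_\pm=v_\pm+O(N^{-6\alpha}). \tag{B.5}
$$
From now on we condition on an outcome of the first two stages satisfying (B.5).

**Step 3: the cost of Stage 3.** Let $p=L^{-1/2}$ and $U(y)=(|y-m|\vee\varepsilon_1)^p$. If $Y$ is a Brownian motion, a scoring step increases the mean of $U$ by at most $\varepsilon_1^p$. This follows from the choice of $u_N$ and from the monotonicity of $\mathbb E|x+Z|^p$ in $|x|$.

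By optional stopping, a cycle ends within $n_0=\lceil L^6\rceil$ scoring steps with probability at most
$$
(n_0+1)(\varepsilon_1/\varepsilon_2)^p=(n_0+1)e^{-\alpha\sqrt L}\longrightarrow0 .
$$
These steps last at most $Cn_0\varepsilon_2^2\to0$. By localization, the same conditional probability for the true process is eventually below $1/2$. The expected number of cycles is therefore $O(N/L^6)$.

Every approach after the first starts within $CL\varepsilon_2$ of $m$. By (B.4), the approaches use on average $O(N/L^2)$ observations and time $O(N\varepsilon_2)=o(T_N)$. The scoring steps use at most $N-N/L$ observations and time $O(N\varepsilon_2^2)$. By Markov's inequality, both the budget and the horizon are respected w.h.p.

**Step 4: the limit law.** Let $M=\sum_i(\psi_i-\mathbb E[\psi_i\mid\text{past}])$. Its increments are bounded by $2$. By Proposition 4.4 and the stopping rule, both $\sum_iJ_i$ and the predictable bracket of $M$ equal $NJ_\star(1+o(1))$ w.h.p. The martingale central limit theorem gives $M/\sqrt N\to\mathcal N(0,J_\star)$ in law.

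By Proposition 4.4 and (B.5), the numerator in (4.2) equals $M-\lambda h\sum_iJ_i$ up to
$$
O\big(N(\varepsilon_2^2+\varepsilon_0^2/\varepsilon_1+\varepsilon_2N^{-6\alpha})\big)=O(N^{1/2-\alpha}).
$$
Moreover, $h(\lambda/\hat\lambda-1)=O(N^{-1/2-5\alpha})$. Hence
$$
\sqrt N(\hat\rho-\rho)=-\frac{M}{\lambda J_\star\sqrt N}+o_{\mathbb P}(1).
$$
The result follows from $(F^{-1})'(\rho)=s(r)$ and $\lambda=[\beta]/s(r)$. ∎

### B.6 Proof of Proposition 4.5

Divide (A.6) by $\sqrt{p_t^\rho(x,y)}$ and use (A.5). The leading term has squared $L^2(dy)$-norm at most
$$
\lambda(\rho)^2\int\frac{\phi_t(|x-\rho|+|y-\rho|)^2}{\phi_t(y-x)}\,e^{C(|y-x|+\sqrt t)}\,dy\le\lambda(\rho)^2J(u)+C\sqrt t ,
$$
because the fraction is at most $\phi_t(y-x)$. The remainder has norm $O(\sqrt t)$, because $\tilde\phi_t^2/\phi_t$ is a constant multiple of $\phi_{3t}$. This proves the first inequality.

For the second, let $w=|x-\rho|\vee\sqrt t$. Then
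$$
|G(y)-\log(w\wedge\zeta)|\le\big|\log(|y-\rho|/w)\big|,
$$
and the integral of the right-hand side against $\tilde\phi_t(y-x)$ is bounded by a universal constant. By (A.4), replacing $p_t^\rho$ by $\phi_t$ therefore changes $\int p_t^\rho G$ by $O(\sqrt t)$.

If $|x-\rho|\le\zeta/2$, then
$$
\mathbb EG(x+\sqrt tZ)-G(x)=g(u)-\mathbb E\log^+\big(|x-\rho+\sqrt tZ|/\zeta\big)\ge g(u)-\sqrt t/\zeta .
$$
Otherwise $u\ge\zeta/(2\sqrt t)$. In that case both $\mathbb EG(x+\sqrt tZ)-G(x)$ and $g(u)$ are bounded in modulus by $\mathbb E\big|\log|1+Z/u|\big|$, which tends to $0$. ∎

### B.7 Proof of Theorem 4.2

Define $F$ as in Section 4 on a small neighborhood of $r$. Put $\rho_\star=F(r)$ and $\rho=F(r')$. Projecting $\hat r$ onto $[r-K/\sqrt N,r+K/\sqrt N]$ gives an estimator whose untruncated loss is at most the truncated loss of $\hat r$. So we may consider the quadratic loss, which is now bounded by $4K^2$.

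**Step 1: short lags.** Choose $\eta=\eta_N$ with $T_N/N=o(\eta)$ and $\eta=o(1/\log N)$. Add observations at the multiples of $\eta$. The new design is at least as informative, has at most $N'=N(1+o(1))$ steps, and all its lags are at most $\eta$.

**Step 2: a modified experiment.** Choose $\zeta$ so small that $Y$ has unit volatility and drift $v_\rho$ on $[\rho_\star-3\zeta,\rho_\star+3\zeta]$, with $v^\pm$ as in Proposition 4.5. Modify a step of lag $t$ from $y$ as follows.

- If $|y-\rho_\star|\le2\zeta$, draw the next value from $p_t^\rho(y,\cdot)$.
- Otherwise run the true process, but return the value $y$ if the path comes within $3\zeta/2$ of $\rho_\star$. Also return $y$ if it lies outside the state space.

By localization, this changes the law of the observations by at most $CN'e^{-c/\eta}\to0$ in total variation, uniformly over designs and over $\rho$. Since the loss is bounded, we may work in the modified experiment. For large $N$, steps of the second kind do not depend on $\rho$ and leave $G$ unchanged.

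**Step 3: the total information.** By Lemma A.1, the likelihood is absolutely continuous in $\rho$ and the scores of the steps are conditionally centered. The total Fisher information $\mathcal I_N(\rho)$ is thus the expected sum of $\mathcal I_t^\rho(y)$ over the steps of the first kind. For each of these, Proposition 4.5 and (2.1) give, with $\lambda=\lambda(\rho_\star)$,
$$
\mathcal I_t^\rho(y)\le\lambda^2J_\star+\lambda^2\Lambda\Big(\int p_t^\rho(y,y')G(y')\,dy'-G(y)\Big)+o(1).
$$
Summing over the steps and using $G\le\log\zeta$, we obtain
$$
\mathcal I_N(\rho)\le\lambda^2J_\star N+o(N)+\lambda^2\Lambda\big(\log\zeta-G(Y_0)\big). \tag{B.6}
$$

**Step 4: conclusion.** Let $\pi$ be the squared-cosine density on the range of $\rho$, vanishing at both ends. Then $\int\pi'^2/\pi\le CN/K^2$, and the $\pi$-average of the last term in (B.6) is $O(\log N)$. The van Trees inequality [6] gives, for every estimator,
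$$
\int\mathbb E_\rho(\hat\rho-\rho)^2\,\pi(\rho)\,d\rho\ \ge\ \Big(\int\mathcal I_N\,\pi+\int\frac{\pi'^2}{\pi}\Big)^{-1}\ \ge\ \frac1{N\big(\lambda^2J_\star+C/K^2+o(1)\big)} .
$$
Returning to the variable $r$ multiplies the risk by $s(r)^2(1+o(1))$. This proves (4.3).

Finally, suppose that the grid is deterministic and $x_0\ne r$. For small $t_0$, the Markov property at time $(t-t_0)^+$, localization and (A.4) give
$$
\sup_{t\ge0}\mathbb P(|Y_t-\rho|\le w)\le Cw/\sqrt{t_0}+Ce^{-c/t_0}
$$
for all small $w$. Take $w=\eta^{1/4}$, and let $N\to\infty$ and then $t_0\to0$. It follows that $|Y_{\tau_i}-\rho|/\sqrt{\tau_{i+1}-\tau_i}\to\infty$ in probability, uniformly in $i$. Since $J\le1$ and $J(\infty)=0$, Proposition 4.5 gives $\mathcal I_N(\rho)=o(N)$. The van Trees bound on the normalized risk is then asymptotically at least $K^2/C$, which tends to infinity with $K$. ∎

## References

[1] A. N. Borodin and P. Salminen. *Handbook of Brownian Motion: Facts and Formulae*. Birkhäuser, 2nd edition, 2002.

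[2] J. Brutsche, S. Hahn and A. Rohde. Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368, 2026.

[3] J. Brutsche and A. Rohde. The level of self-organized criticality in oscillating Brownian motion: $n$-consistency and stable Poisson-type convergence of the MLE. 2026.

[4] M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems Inform. Transmission* 10, 1974.

[5] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

[6] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[7] P. Hall and I. Molchanov. Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.* 31, 2003.

[8] A. Javeed and G. Hooker. Timing observations of diffusions. arXiv:1709.00771, 2017.

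[9] Yu. A. Kutoyants. On identification of the threshold diffusion processes. *Ann. Inst. Statist. Math.* 64, 2012.

[10] A. Lejay, E. Mordecki and S. Torres. Is a Brownian motion skew? *Scand. J. Stat.* 41, 2014.

[11] A. Lejay and P. Pigato. Statistical estimation of the oscillating Brownian motion. *Bernoulli* 24, 2018.

[12] S. Mazzonetto and B. Nieto. Parameters estimation of a Threshold Chan–Karolyi–Longstaff–Sanders process from continuous and discrete observations. arXiv:2504.10022, 2025.

[13] A. Neuenkirch, M. Szölgyenyi and L. Szpruch. An adaptive Euler–Maruyama scheme for stochastic differential equations with discontinuous drift and its convergence analysis. *SIAM J. Numer. Anal.* 57, 2019.

[14] F. Su and K.-S. Chan. Quasi-likelihood estimation of a threshold diffusion process. *J. Econometrics* 189, 2015.
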